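# Central-Model Rates for Sequentially Interactive Shuffle Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sequentially interactive shuffle protocol, users arrive in batches and each user speaks once. For stochastic convex optimization with Lipschitz losses, Cheu, Joseph, Mao, and Peng gave such a protocol whose loss due to privacy is $\tilde O((\sqrt d/\varepsilon n)^{2/3})$. We reduce this to $\tilde O(\sqrt d/\varepsilon n)$, and to $\tilde O(d/\varepsilon^2n^2)$ for strongly convex losses. Up to logarithmic factors, these rates are optimal even with a trusted curator. The protocol needs no smoothness, sends discrete messages, and stays private when a constant fraction of each batch is corrupt. It moves along a reweighted tree-aggregated sum of subgradients, and an entropy argument shows that the privacy noise in this sum does not accumulate. In the pan-private and central models, the same method gives a near-optimal single-pass algorithm for non-smooth losses that evaluates one subgradient per sample.

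## 1 Introduction

Stochastic convex optimization (SCO) asks for a parameter $\theta\in\Theta\subset\mathbb R^d$ with small population loss $\ell(\theta,\mathcal D)=\mathbb E_{x\sim\mathcal D}\,\ell(\theta,x)$, given $n$ samples from an unknown distribution $\mathcal D$. The cost of solving it under differential privacy depends on whom the users trust. With a trusted curator, the optimal excess loss for Lipschitz losses is $\tilde\Theta(1/\sqrt n+\sqrt d/\varepsilon n)$ [BST14, BFTT19]. In the sequential local model, the second term grows to $\sqrt d/(\varepsilon\sqrt n)$ [DJW18].

The shuffle model lies between the two: users trust only a device that permutes their messages. Cheu, Joseph, Mao, and Peng [CJMP22] showed that it supports the central rate if users can be queried many times. When each user participates once, their privacy term is $(\sqrt d/\varepsilon n)^{2/3}$. The loss comes from a trade-off in the batch size. Optimization needs many adaptive steps, while accurate private gradients need large batches. We avoid this trade-off by using batches of many sizes, with the rare large batches correcting the frequent small ones.

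### 1.1 Our Contributions

1. We give a robust, sequentially interactive shuffle protocol that attains the central rates for convex and strongly convex losses, up to logarithmic factors (Theorem 4.1 and Table 1). Full interactivity therefore gives no polynomial advantage for these problems.
2. We analyze a momentum method whose state is perturbed by Gaussian noise at every step, and show that over $T$ steps it pays for this noise only $O(\log T)$ times (Lemma 4.4).
3. We obtain a pan-private, and hence centrally private, algorithm for non-smooth losses on $\mathbb R^d$ with excess loss $O(1/\sqrt n)+\tilde O(\sqrt d/\varepsilon n)$. It makes one pass and evaluates at most $n$ subgradients (Theorem C.1).

| Loss function | Sequential [CJMP22] | Sequential (Thm. 4.1) |
|---|---|---|
| Convex | $d^{1/3}/(\varepsilon n)^{2/3}$ | $\sqrt d/(\varepsilon n)$ |
| Convex, $\beta$-smooth | $\beta^{1/5}d^{2/5}/(\varepsilon n)^{4/5}$ | $\sqrt d/(\varepsilon n)$ |
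| $\lambda$-strongly convex | $d^{2/3}/(\lambda(\varepsilon n)^{4/3})$ | $d/(\lambda\varepsilon^2n^2)$ |
| $\lambda$-strongly convex, $\beta$-smooth | $\sqrt{\beta/\lambda}\cdot d/(\lambda\varepsilon^2n^2)$ | $d/(\lambda\varepsilon^2n^2)$ |

*Table 1: Loss due to privacy, with logarithms, the Lipschitz constant, and the diameter suppressed.*

We do not remove the logarithmic factors. The protocol also uses nearly $n$ rounds, more than the accelerated protocols of [CJMP22], and its communication is a large polynomial that we have not optimized.

### 1.2 Additional Related Work

The shuffle protocols of [GDDKT21, LR21] query users repeatedly. Bitansky, Erabelli, Garg, and Ishai [BEGI25] show that every central mechanism can be realized in the shuffle model, so the central rate is available if one asks for neither robustness nor efficiency. Their statistically secure construction is efficient for functions in $\mathsf{NC}^1$ or $\mathsf{NL}$. No such universal simulation can be robust to corrupt users, by the separations of Cheu and Ullman [CU21]. For robust sequential protocols and general Lipschitz losses, we know of no earlier improvement on [CJMP22].

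Tree aggregation is due to [DNPR10, CSS11], and fresh samples at the nodes of a tree appear in [AFKT21]. DP-FTRL [KMSTTX21] applies tree aggregation to gradients and has a momentum variant. Its guarantee for Lipschitz losses is $\tilde O(d^{1/4}/\sqrt{\varepsilon n})$. Near-optimal single-pass central algorithms are known for smooth losses [FKT20, ZTC22, CGT25], and [CGT25] leave the non-smooth case open. Known non-smooth methods [AFKT21, KLL21, CJJLLST23] use about $n^{4/3}$ or more subgradients in the worst dimension.

Our analysis borrows from sampling. Alternating volume-preserving steps with Gaussian momentum refreshment is the idea behind Hamiltonian Monte Carlo [DKPR87]. Auxiliary momenta on several time scales appear in colored-noise thermostats [CBP09], and free energy is a classical Lyapunov function [JKO98]. Wang et al. [WSFMWW26] proved that averaging a Hamiltonian trajectory contracts the optimality gap of a convex function by a constant factor, and [MSWW26] give a sampling counterpart. Lemma 4.5 adapts that argument to our noisy, non-smooth process. The new step is to realize such a process as a tree mechanism, with the privacy noise serving as the refreshment.

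Finally, our result conflicts with a claim in a preprint of Menart and Nikolov [MN25, Theorem 1]. They state that, for $d\gtrsim1/\alpha^2$, reaching error $\alpha$ through a private minibatch oracle takes $\tilde\Omega(\min\{\sqrt d/\alpha^2,d\})$ subgradients. As we read their model, it includes our protocol with ideal Gaussian sums. At $d=n^{3/2}$ the protocol reaches $\alpha=\tilde O(n^{-1/4})$ with $n$ subgradients, where their bound requires $\tilde\Omega(n^{5/4})$.

We have not identified the step of their proof that is responsible, but an informal check suggests that their instance is easier than claimed. It has the form $\max\{\max_k|\langle w,X_k\rangle-\alpha|,\|\Pi_Vw\|\}$. At a random point near the origin, the subgradient is $-X_k$ for a uniform $k$. One batch of size $\tilde O(\sqrt d/\alpha)$ thus estimates $\alpha\sum_kX_k$ up to isotropic noise of norm $o(1)$, and $O(\log(1/\alpha))$ batches of size $\tilde O(\sqrt d)$ then remove the component in $V$. Nothing below relies on this check.

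## 2 Preliminaries

Throughout, $n\ge2$, $0<\varepsilon\le15$, $0<\delta<1/2$, and $0<\gamma\le1$. Norms are Euclidean, and $O(\cdot)$ hides absolute constants.

**Differential Privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in Z]\le e^\varepsilon\Pr[\mathcal A(X')\in Z]+\delta$ for every event $Z$ and all datasets $X,X'$ that differ in one entry. We use the following form of the Gaussian mechanism.

**Fact 2.1** ([BS16]). *Consider an adaptive sequence of vector queries, each answered with independent spherical Gaussian noise of variance at least $\nu^2$ per coordinate. Suppose that, given the earlier answers, each entry affects only a fixed set of at most $m$ queries, each by at most $2G$ in norm. Put $z=2mG^2/\nu^2$. Then the answers are $(z+2\sqrt{z\ln(2/\delta)},\,\delta/2)$-DP.*

In particular, the answers are $(\varepsilon,\delta/2)$-DP when $\nu^2\ge50mG^2\ln(2/\delta)/\varepsilon^2$.

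**Shuffle Privacy.** We use the sequentially interactive model of [CJMP22]. In each round, the analyzer chooses a batch size and a randomizer. That many new users apply the randomizer to their data, and the analyzer receives all their messages in uniformly random order.

Following [BCJM21], we call a protocol *$(\varepsilon,\delta,\gamma)$-robustly shuffle private* if its transcript is $(\varepsilon,\delta)$-DP in the data of each honest user whose batch is at least a $\gamma$ fraction honest. Ordinary shuffle privacy is the case $\gamma=1$. Our privacy guarantees hold for every fixing of the analyzer's coins. Loss guarantees assume that all users are honest.

**Stochastic Convex Optimization.** The set $\Theta$ is closed and convex with diameter $D$, and $\pi_\Theta$ is the projection onto it. Each $\ell(\cdot,x)$ is convex and $L$-Lipschitz on $\Theta$. Let $\theta^*$ minimize $\ell(\cdot,\mathcal D)$ over $\Theta$.

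Our iterates may leave $\Theta$, so we extend the loss. If $\ell(\cdot,x)$ is already convex and $L$-Lipschitz on $\mathbb R^d$, put $\tilde\ell=\ell$. Otherwise use the extension $\tilde\ell(\theta,x)=\min_{y\in\Theta}\{\ell(y,x)+L\|\theta-y\|\}$, which has both properties. Define
$$f(\theta,x)=\tilde\ell(\theta,x)+L\,\mathrm{dist}(\theta,\Theta),\qquad F(\theta)=\mathbb E_x f(\theta,x),\qquad G=2L .$$
Then $f(\cdot,x)$ is convex and $G$-Lipschitz, equals $\ell(\cdot,x)$ on $\Theta$, and satisfies $f(\pi_\Theta(\theta),x)\le f(\theta,x)$. Hence $\theta^*$ minimizes $F$ over $\mathbb R^d$. Write $\Delta(\theta)=F(\theta)-F(\theta^*)\ge0$. Fix a measurable choice of subgradients $\nabla f$, and let $g(\theta)=\mathbb E_x\nabla f(\theta,x)\in\partial F(\theta)$.

For $u\in\Theta$ we have $\Delta(u)\le\Delta_{\max}:=LD$. If the loss is $\lambda$-strongly convex on $\Theta$, then $\frac\lambda2\|u-\theta^*\|^2\le\Delta(u)\le L\|u-\theta^*\|$, and we instead take $\Delta_{\max}:=2L^2/\lambda$.

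**Entropy.** We write $h$ for differential entropy. It is subadditive, does not increase under conditioning, and is invariant under bijections that preserve Lebesgue measure. For a random vector $Z\in\mathbb R^d$ and any $a>0$, nonnegativity of relative entropy gives
$$h(Z)\le\frac d2\ln(2\pi a)+\frac{\mathbb E\|Z\|^2}{2a},\tag{1}$$
with equality when $Z\sim\mathcal N(0,aI)$.

## 3 Vector Summation

Our analysis uses the shape of the noise as well as its variance, so we need a sum whose error is nearly Gaussian. We keep the coordinate-labeled unary encoding of [CJMP22] and replace its binomial noise by rounded Gaussian noise. For a batch of $1\le b\le n$ users, set
$$\sigma=\frac{10G}{\varepsilon}\sqrt{\frac{\ln(2/\delta)}\gamma},\qquad \omega=5n^3\sqrt{d\ln(2/\delta)},\qquad \mu=\frac{\sigma}{\omega\sqrt{2b}},\qquad M=\lceil G/\mu+2\omega^2\rceil .$$

> **Algorithm 1: $\mathcal P_{\rm GS}$, a shuffle protocol for Gaussian sums**
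>
> *Randomizer*, on input $x\in\mathbb R^d$ with $\|x\|\le G$:
> 1. Draw $Y\sim\mathcal N(x/\mu,\omega^2I)$. Let $z$ be $\lfloor Y\rfloor$ with each coordinate clipped to $[-M,M]$.
> 2. For each $c\in[d]$, send $M+z_c$ copies of $(c,1)$ and $M-z_c$ copies of $(c,0)$.
>
> *Analyzer:*
>
> 3. Recover the sum $S$ of the users' vectors $z$ by counting messages.
> 4. Output $\mu S+\mathcal N(0,\frac{\sigma^2}2I)$.

For an empty batch, the analyzer outputs $\mathcal N(0,\sigma^2I)$.

**Theorem 3.1.** *(1) $\mathcal P_{\rm GS}$ is $(\varepsilon,\delta,\gamma)$-robustly shuffle private. (2) On inputs $x_1,\dots,x_b$, its output is within total variation distance $n^{-2}$ of $\mathcal N(\sum_ix_i,\sigma^2I)$.*

The proof, in Appendix A, shows that the rounding errors are almost independent of the unrounded sum. Each user sends $2Md=\mathrm{poly}(n,d,\log(1/\delta))$ messages.

## 4 Convex Optimization

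Section 4.1 gives the protocol and its guarantee. Section 4.2 states the four lemmas behind the guarantee, and Appendix B contains the proofs.

### 4.1 Sequentially Interactive Protocol

The protocol uses a tree of depth $J\ge1$ and arity $k\ge2$ over the time steps. Whenever a block of steps ends, a new batch of comparable size estimates the sum of the subgradients along that block. This estimate replaces those obtained for the smaller blocks inside it.

Level $i$ of the tree has weight $c_i$, and the overall noise scale is $s$, where
$$c_i=2-\frac{i+1}J\quad(0\le i<J),\qquad s^2=2Jk^2\sigma^2 .$$

The analyzer also adds *padding* vectors $U_{i,m}\in\mathbb R^d$, for $i<J$ and $m\ge0$, which make the successive errors at each level independent. Independently for each level $i$, each $l\ge0$, and each coordinate, the tuple $(U_{i,lk+a})_{a=0}^{k-1}$ is a centered Gaussian with covariance
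$$\sigma^2\big(2k^2\,\mathbf 1[a=a']-c_i^2\min(a,a')\big)_{a,a'} .\tag{2}$$
This is a valid covariance, because $c_i<2$ and $(\min(a,a'))_{a,a'}$ is positive semidefinite with trace below $k^2/2$.

> **Algorithm 2: one phase of $\mathcal P_{\rm TM}$, shuffle private tree momentum**
>
> **Require:** start $u\in\Theta$, length $1\le T<k^J$, step size $\eta$
> 1. Draw $\theta_0\sim\mathcal N(u,\eta^2s^2I)$, $\xi\sim\mathcal N(0,s^2I)$, and the padding. Set $y_0=\dots=y_{J-1}=0$.
> 2. For $t=1,\dots,T$:
>    - Set $\theta_t\leftarrow\theta_{t-1}-\eta\big(\xi+\sum_{i<J}(c_iy_i+U_{i,\lfloor(t-1)/k^i\rfloor})\big)$.
>    - Let $j$ be the largest integer with $k^j\mid t$, and let $B_t=\{t-k^j+1,\dots,t\}$.
>    - Recruit $\mathrm{Poisson}(k^j)$ new users. A user with data $x$ picks $r\in B_t$ uniformly and inputs $\nabla f(\theta_r,x)$ to $\mathcal P_{\rm GS}$.
>    - Add the output of $\mathcal P_{\rm GS}$ to $y_j$, and set $y_i\leftarrow0$ for all $i<j$.
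> 3. Output $\pi_\Theta\big(\frac1T\sum_{t=1}^T\theta_t\big)$.

**The schedule.** Given $1\le N\le k^J$ and $Q\ge G$, define
$$\Gamma^2=\frac{Q^2}N+\frac{ds^2(J+\ln N)}{N^2},\qquad T_r=\Big\lfloor\frac{0.999^rN}{1000}\Big\rfloor .\tag{3}$$
Let $\tau=D/\Gamma$ in the convex case and $\tau=800/\lambda$ in the strongly convex case. Let $R$ be the number of integers $r\ge0$ with $T_r\ge1$. Starting anywhere in $\Theta$, run phases $r=R-1,\dots,0$ with length $T_r$ and step size $\tau/T_r^2$. Each phase starts from the previous output, and the total number of steps is at most $N$.

For a depth $J\le\log_2n$, the protocol $\mathcal P_{\rm TM}$ runs this schedule with
$$k=\lceil n^{1/J}\rceil,\qquad N=\frac n{2J},\qquad Q=8JG .$$
If it would ever need more than $n$ users, it stops and outputs its starting point.

**Theorem 4.1.** *Let $\ell$ be convex and $L$-Lipschitz on a closed convex set $\Theta\subset\mathbb R^d$ of diameter $D$. For an integer $1\le J\le\log_2n$, put*
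$$\rho_J=J^{3/2}\left(\frac1{\sqrt n}+\frac{n^{1/J}\sqrt{d\log n\log(1/\delta)}}{\sqrt\gamma\,\varepsilon n}\right).$$
*Then $\mathcal P_{\rm TM}$ is sequentially interactive, uses at most $n$ users, and is $(\varepsilon,\delta,\gamma)$-robustly shuffle private. Its output $\bar\theta$ satisfies*
$$\mathbb E\,\ell(\bar\theta,\mathcal D)\le\min_{\theta\in\Theta}\ell(\theta,\mathcal D)+O(DL\rho_J).$$
*If $\ell$ is $\lambda$-strongly convex, the excess loss is $O(L^2\rho_J^2/\lambda)$.*

For constant $\gamma$ and $J=\lfloor\log_2n\rfloor$, the convex bound is
$$O\left(DL\left(\frac{\log^{3/2}n}{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}\,\log^2n}{\varepsilon n}\right)\right).$$
Shuffle privacy implies central privacy, so the central lower bounds [BST14, BFTT19] show that this is optimal up to logarithms. A constant depth removes the logarithms from the first term. For every fixed $c>0$, it gives the non-private rate $O_c(DL/\sqrt n)$ whenever $d\log(1/\delta)\le\varepsilon^2n^{1-c}$. The non-smooth bound of [CJMP22] gives that rate only for $d\lesssim\varepsilon^2\sqrt n$.

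### 4.2 Analysis via Hidden Momenta

We compare Algorithm 2 with a Markov chain that has one position and $J+1$ momenta. The analyzer never computes these momenta. Their masses are
$$w_0=\dots=w_{J-1}=1/J,\qquad w_J=1,$$
which sum to $2$.

**Definition 4.2.** For $Q\ge G$, a *$Q$-oracle* consists of a random seed $\zeta$ and measurable maps $q_0,\dots,q_J$ such that, for all $\theta$,
$$\mathbb E\,q_i(\theta,\zeta)=w_i\,g(\theta),\qquad \mathbb E\sum_{i=0}^J\frac{\|q_i(\theta,\zeta)\|^2}{w_i}\le Q^2 .$$
The *momentum chain* starts from independent $\theta_0\sim\mathcal N(u,\eta^2s^2I)$ and $p_{0,i}\sim\mathcal N(0,w_is^2I)$. Write $v_t=\sum_ip_{t,i}$. For $t=1,\dots,T$, where $T<k^J$, it draws a fresh seed $\zeta_t$ and makes three moves:

- *Drift:* $\theta_t=\theta_{t-1}-\eta v_{t-1}$.
- *Kick:* $p'_{t,i}=p_{t-1,i}+q_i(\theta_t,\zeta_t)$ for every $i$.
- *Refresh:* if $k^i\mid t$, draw a fresh $p_{t,i}\sim\mathcal N(0,w_is^2I)$. Otherwise $p_{t,i}=p'_{t,i}$.

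Its output is $u^+=\pi_\Theta(\frac1T\sum_{t=1}^T\theta_t)$.

The weights in the protocol satisfy $c_i=\sum_{l>i}w_l$. This identity makes the two processes agree.

**Lemma 4.3.** *Run Algorithm 2 with unlimited users, and replace $\mathcal P_{\rm GS}$ by the exact sum plus $\mathcal N(0,\sigma^2I)$. Then its iterates have the law of the positions of a momentum chain with an $8JG$-oracle.*

Define the kinetic energy and the error level by
$$K_t=\frac\eta2\sum_{i=0}^J\frac{\|p_{t,i}\|^2}{w_i},\qquad \mathcal E=\eta\big(2TQ^2+ds^2(J+3+2\ln T)\big).$$

**Lemma 4.4.** *For $0\le t\le T$, the momentum chain satisfies $\mathbb E\,\Delta(\theta_t)+\frac12\mathbb EK_t\le\Delta(u)+\mathcal E$.*

This lemma is the source of the improvement. A refresh can add $\eta ds^2/2$ to the expected energy, so charging each step separately would cost order $\eta ds^2T$. However, a refresh that raises the energy must also raise the entropy of the state. Drifts and kicks cannot lower the entropy, and the entropy has little room to grow. The factor $T$ is therefore replaced by $J+\ln T$.

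Next, a trajectory whose loss stays high must gather momentum. By Lemma 4.4, it can do so only by lowering its loss. This gives a contraction.

**Lemma 4.5.** *The output of the momentum chain satisfies*
$$\mathbb E\,\Delta(u^+)\le\frac{77}{78}\Delta(u)+\frac{\|u-\theta^*\|^2}{\eta T^2}+2\mathcal E .$$

**Lemma 4.6.** *Suppose each phase of the schedule is a momentum chain with a $Q$-oracle. Then the final expected excess loss is $O(D\Gamma)$ in the convex case and $O(\Gamma^2/\lambda)$ in the strongly convex case.*

Theorem 4.1 follows by evaluating $\Gamma$ and applying Theorem 3.1.

## A Proofs for Sum

*Proof of Theorem 3.1.* Let $\beta_0=nd\,e^{-\omega^2}$. Our choice of $\omega$ gives
$$\beta_0\le\tfrac12n^{-2}\qquad\text{and}\qquad 2(1+e^{15})\beta_0\le\delta/2 .$$
A coordinate is clipped only if its noise exceeds $2\omega^2$ in absolute value. This has probability at most $2e^{-2\omega^2}\le e^{-\omega^2}$. Removing the clipping therefore changes the law of the honest users' vectors $z$ by at most $\beta_0$ in total variation. We analyze the unclipped vectors and add this error at the end.

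*Item 1.* Suppose users $1,\dots,m$ are honest, with $m\ge\gamma b$. The multiset of their messages is determined by $\sum_{i\le m}z_i$, and adding corrupt messages and shuffling is post-processing.

Let $W=\sum_{i\le m}Y_i$. Then $\mu W$ is the sum of the honest inputs plus Gaussian noise of variance $m\mu^2\omega^2\ge\gamma\sigma^2/2$. By Fact 2.1, $W$ is $(\varepsilon,\delta/2)$-DP. Writing $\{\cdot\}$ for the coordinatewise fractional part, we have
$$\sum_{i\le m}\lfloor Y_i\rfloor=\Big\lfloor W-\sum_{i<m}\{Y_i\}\Big\rfloor .\tag{4}$$

Fix $i<m$ and condition on $W,Y_1,\dots,Y_{i-1}$. The coordinates of $Y_i$ are then independent Gaussians of variance $V=\omega^2(1-\frac1{m-i+1})\ge\omega^2/2$. By Poisson summation, the fractional part of $\mathcal N(a,V)$ has density
$$1+2\sum_{l\ge1}e^{-2\pi^2l^2V}\cos(2\pi l(y-a)),\qquad y\in[0,1).$$
Its total variation distance from uniform is at most $\sum_{l\ge1}e^{-\pi^2l^2\omega^2}\le e^{-\omega^2}$.

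Replace $\{Y_{m-1}\},\dots,\{Y_1\}$ in (4), in this order, by independent uniform vectors. This changes the law of (4) by at most $\beta_0$, and the result is a post-processing of $W$. So on every input, the true honest sum is within $2\beta_0$ of the output of a fixed $(\varepsilon,\delta/2)$-DP algorithm. It is therefore $(\varepsilon,\delta/2+2(1+e^\varepsilon)\beta_0)$-DP, which proves the item.

*Item 2.* The vector $\mu\sum_{i\le b}Y_i$ has law $\mathcal N(\sum_ix_i,\frac{\sigma^2}2I)$. It differs from $\mu\sum_i\lfloor Y_i\rfloor$ by at most $\mu b\sqrt d$ in norm. After the analyzer adds its independent noise, the two laws are within total variation distance
$$\frac{\mu b\sqrt d}{\sigma/\sqrt2}=\frac{\sqrt{bd}}\omega\le\tfrac12n^{-2}.$$
Adding $\beta_0$ for clipping completes the proof. ∎

## B Proofs for Section 4

### B.1 From the protocol to the chain

*Proof of Lemma 4.3.* We first arrange the randomness so that it can all be drawn in advance.

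*Samples.* Consider a round $t$ of level $j$. By Poisson splitting, the users who choose the various $r\in B_t$ form independent groups, each with $\mathrm{Poisson}(1)$ many i.i.d. samples. Blocks of the same level are disjoint. We may therefore draw an independent group for every pair $(r,i)$ with $r\le T$ and $i<J$, leaving some groups unused.

Let $\zeta_r$ consist of the $J$ groups with time index $r$. Let $g_{r,i}$ be the sum of $\nabla f(\theta_r,x)$ over group $(r,i)$. With $c_J=0$ and $g_{r,J}=0$, define
$$q_0(\theta_r,\zeta_r)=w_0g_{r,0},\qquad q_i(\theta_r,\zeta_r)=c_{i-1}g_{r,i-1}-c_ig_{r,i}\quad(1\le i\le J).$$
At a fixed point $\theta$, each group sum has mean $g(\theta)$ and second moment $\mathbb E\|\nabla f(\theta,x)\|^2+\|g(\theta)\|^2\le2G^2$. Since $c_{i-1}-c_i=w_i$, we get $\mathbb Eq_i=w_ig(\theta)$. Since $c_i\le2$, we get $\mathbb E\|q_i\|^2\le32G^2$. Thus
$$\sum_i\mathbb E\|q_i\|^2/w_i\le32(J^2+1)G^2\le(8JG)^2,$$
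so this is an $8JG$-oracle.

*Noise.* For $k\nmid m$, let $Z_{i,m}\sim\mathcal N(0,\sigma^2I)$ be the summation noise of the round at time $mk^i$. For $i<J$ and $0\le a<k$, set
$$\xi_{i,lk+a}=U_{i,lk+a}+c_i\sum_{a'=1}^aZ_{i,lk+a'} .$$
In each coordinate, the second term has covariance $c_i^2\sigma^2\min(a,a')$. By (2), the vectors $\xi_{i,m}$ are independent with law $\mathcal N(0,2k^2\sigma^2I)=\mathcal N(0,w_is^2I)$. Put $\xi_{J,0}=\xi$. All these vectors are independent of $\theta_0$ and of the seeds.

*Momenta.* Let $t_i=k^i\lfloor t/k^i\rfloor$, so that $t=t_0\ge t_1\ge\dots\ge t_J=0$. Define
$$p_{t,i}=\xi_{i,\lfloor t/k^i\rfloor}+\sum_{t_i<r\le t}q_i(\theta_r,\zeta_r).$$
These vectors obey the kick and refresh rules of Definition 4.2. It remains to check the drift.

A time $r\in(t_{i+1},t_i]$ contributes to $p_{t,l}$ exactly when $l>i$, and $\sum_{l>i}q_l(\theta_r,\zeta_r)$ telescopes to $c_ig_{r,i}$. Hence
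$$v_t=\xi+\sum_{i<J}\Big(\xi_{i,\lfloor t/k^i\rfloor}+c_i\sum_{t_{i+1}<r\le t_i}g_{r,i}\Big).\tag{5}$$
After step $t$ of Algorithm 2, register $y_i$ was last set to zero at time $t_{i+1}$. Since then it has received one noisy block sum at each multiple of $k^i$ in $(t_{i+1},t_i]$. So $c_iy_i+U_{i,\lfloor t/k^i\rfloor}$ equals the $i$-th summand in (5). The algorithm's next update is therefore $\theta_{t+1}=\theta_t-\eta v_t$. ∎

### B.2 The energy bound

*Proof of Lemma 4.4.* Let $X_t=(\theta_t,p_{t,0},\dots,p_{t,J})$, and let $X'_t$ and $K'_t$ be the state and kinetic energy just before the refresh. Put $\Delta_t=\mathbb E\Delta(\theta_t)$ and $\kappa=\eta s^2$. We track the free energy
$$\Phi_t=\Delta_t+\mathbb EK_t-\kappa\,h(X_t).$$
All states have finite second moments, so all entropies below are bounded above. Steps 2 and 3 show inductively that they are finite.

*Step 1: the drift and kick add little energy.* By convexity,
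$$F(\theta_t)-F(\theta_{t-1})\le\langle g(\theta_t),\theta_t-\theta_{t-1}\rangle=-\eta\langle g(\theta_t),v_{t-1}\rangle .$$
The point $\theta_t$ is a function of $X_{t-1}$, and $\zeta_t$ is independent of $X_{t-1}$. Expanding the squares in $K'_t$ gives
$$\mathbb E[K'_t\mid X_{t-1}]\le K_{t-1}+\eta\langle g(\theta_t),v_{t-1}\rangle+\tfrac12\eta Q^2 .$$
The inner products cancel, so $\Delta_t+\mathbb EK'_t\le\Delta_{t-1}+\mathbb EK_{t-1}+\frac12\eta Q^2$.

*Step 2: the drift and kick do not lower entropy.* Fix $\zeta_t$. The drift translates the position by a function of the momenta, and the kick translates the momenta by a measurable function of the position. Each map is a bijection with a measurable inverse, and each preserves Lebesgue measure by Fubini's theorem. No differentiability is needed. Since $\zeta_t$ is independent of $X_{t-1}$,
$$h(X'_t)\ge h(X'_t\mid\zeta_t)=h(X_{t-1}).$$

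*Step 3: the refresh does not raise free energy.* Let $S=\{i:k^i\mid t\}$, and let $W$ be the part of the state that is not refreshed. Then
$$h(X'_t)\le h(W)+\sum_{i\in S}h(p'_{t,i}),\qquad h(X_t)=h(W)+\sum_{i\in S}h(p_{t,i}).$$
Define $\phi_i(Z)=\frac\eta{2w_i}\mathbb E\|Z\|^2-\kappa h(Z)$. The refresh changes the free energy by at most $\sum_{i\in S}(\phi_i(p_{t,i})-\phi_i(p'_{t,i}))$. By (1) with $a=w_is^2$, the law $\mathcal N(0,w_is^2I)$ minimizes $\phi_i$. Each term of the sum is therefore nonpositive.

Steps 1–3 give $\Phi_t\le\Phi_0+\frac12\eta TQ^2$. The components of $X_0$ are independent, so subadditivity yields
$$\Delta_t+\mathbb EK_t\le\Delta_0+\mathbb EK_0+\tfrac12\eta TQ^2+\kappa\sum_i\big(h(p_{t,i})-h(p_{0,i})\big)+\kappa\big(h(\theta_t)-h(\theta_0)\big).\tag{6}$$

*Step 4: entropy of the momenta.* We have $h(p_{0,i})=\frac d2\ln(2\pi e\,w_is^2)$. Applying (1) with $a=2w_is^2$, and using $2<e$, gives
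$$h(p_{t,i})\le h(p_{0,i})+\frac{\mathbb E\|p_{t,i}\|^2}{4w_is^2}.$$
So the momentum entropy term in (6) is at most $\frac12\mathbb EK_t$.

*Step 5: entropy of the position.* A crude moment bound suffices. The velocity $v_t$ is the sum of an $\mathcal N(0,2s^2I)$ vector and at most $T$ terms of the form $\sum_{i\in S'}q_i(\theta_r,\zeta_r)$ with $S'\subseteq\{0,\dots,J\}$. By Cauchy–Schwarz and $\sum_iw_i=2$, each such term has second moment at most $2Q^2$. Put $y=Q/(s\sqrt d)$. Minkowski's inequality gives
$$\big(\mathbb E\|\theta_t-u\|^2\big)^{1/2}\le\eta s\sqrt d\,\big(1+\sqrt2\,T+\sqrt2\,T^2y\big)\le\eta s\sqrt d\cdot3T^2(1+y).$$
Apply (1) to $\theta_t-u$ with $\sqrt a=3T^2(1+y)\eta s$. Since $\ln(1+y)\le\ln2+y^2$,
$$\kappa\big(h(\theta_t)-h(\theta_0)\big)\le\kappa d\ln\big(3T^2(1+y)\big)\le\eta ds^2(\ln6+2\ln T)+\eta Q^2 .$$

Finally, $\mathbb EK_0=\frac12\eta(J+1)ds^2$. Since $G\le Q$, we also have
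$$\Delta_0\le\Delta(u)+G\eta s\sqrt d\le\Delta(u)+\tfrac12\eta(Q^2+ds^2).$$
Substituting these bounds into (6),
$$\Delta_t+\tfrac12\mathbb EK_t\le\Delta(u)+\eta Q^2\,\frac{T+3}2+\eta ds^2\Big(\frac J2+1+\ln6+2\ln T\Big)\le\Delta(u)+\mathcal E .\qquad∎$$

### B.3 Contraction and restarts

*Proof of Lemma 4.5.* Put $P_t=p_{t,J}$, $\bar\Delta=\frac1T\sum_{t=1}^T\Delta_t$, and $B=\Delta(u)+\mathcal E$. Since $T<k^J$, the momentum $P_t$ is never refreshed, so $\mathbb E[P_t-P_{t-1}\mid X_{t-1}]=g(\theta_t)$. By convexity,
$$\Delta_t\le\mathbb E\langle\theta_t-\theta^*,P_t-P_{t-1}\rangle .$$
Substitute $\theta_t=\theta_0-\eta\sum_{r<t}v_r$, sum over $t$, and exchange the two sums. Since $P_0$ is centered and independent of $\theta_0$, this gives
$$T\bar\Delta\le\mathbb E\Big[\langle\theta_0-\theta^*,P_T\rangle+\eta\sum_{t=0}^{T-1}\langle v_t,P_t-P_T\rangle\Big].\tag{7}$$

We have $\eta\|P_t\|^2\le2K_t$, and Cauchy–Schwarz gives $\eta\|v_t\|^2\le4K_t$. By the AM–GM inequality,
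$$\eta\langle v_t,P_t\rangle\le3K_t,\qquad -\eta\langle v_t,P_T\rangle\le\sqrt{8K_tK_T}\le16K_t+\frac{K_T}8,$$
$$\langle\theta_0-\theta^*,P_T\rangle\le\frac{TK_T}8+\frac{4\|\theta_0-\theta^*\|^2}{\eta T}.$$
Thus (7) implies
$$T\bar\Delta\le19\sum_{t=0}^{T-1}\mathbb EK_t+\frac T4\,\mathbb EK_T+\frac{4\,\mathbb E\|\theta_0-\theta^*\|^2}{\eta T}.$$

Lemma 4.4 says that $\mathbb EK_t\le2(B-\Delta_t)$. Together with $\mathbb EK_0\le\mathcal E$, it gives
$$\sum_{t=0}^{T-1}\mathbb EK_t\le\mathcal E+2T(B-\bar\Delta),\qquad \mathbb EK_T\le2B .$$
Also $\mathbb E\|\theta_0-\theta^*\|^2=\|u-\theta^*\|^2+\eta^2ds^2\le\|u-\theta^*\|^2+\eta\mathcal E$. Dividing by $T\ge1$ and rearranging,
$$39\,\bar\Delta\le\frac{77}2B+23\,\mathcal E+\frac{4\|u-\theta^*\|^2}{\eta T^2}.$$
The function $F$ is convex and projection onto $\Theta$ does not increase it, so $\mathbb E\Delta(u^+)\le\bar\Delta$. The lemma follows on dividing by $39$. ∎

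*Proof of Lemma 4.6.* Every phase that is run has $0.999^rN/2000\le T_r<k^J$. Its error level is
$$\mathcal E_r=\tau\Big(\frac{2Q^2}{T_r}+\frac{ds^2(J+3+2\ln T_r)}{T_r^2}\Big)=O\big(\tau\Gamma^2\,0.999^{-2r}\big).$$
The distance term in Lemma 4.5 is $\|u-\theta^*\|^2/\tau$. In the convex case it is at most $D^2/\tau=\tau\Gamma^2$. In the strongly convex case it is at most $\Delta(u)/400$. Since $\frac{77}{78}+\frac1{400}<0.99$, in both cases phase $r$ satisfies
$$\mathbb E[\Delta(u^+)\mid u]\le0.99\,\Delta(u)+O\big(\tau\Gamma^2\,0.999^{-2r}\big).$$
Exactly $r$ phases follow phase $r$, so the final expected excess loss is at most
$$0.99^R\Delta_{\max}+O(\tau\Gamma^2)\sum_{r\ge0}\Big(\frac{0.99}{0.999^2}\Big)^r .$$
The series converges. Since $T_R=0$, we have $0.99^R\le0.999^R<1000/N$. Since $\Gamma^2\ge L^2/N$ and $N\ge1$, we have $\Delta_{\max}/N\le\tau\Gamma^2$ in both cases. The total is $O(\tau\Gamma^2)$, which is the stated bound. ∎

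### B.4 Proof of Theorem 4.1

*Privacy.* Fix the analyzer's coins. They determine every batch size, and whether the protocol stops early. Each user belongs to at most one batch, and all users in a batch apply the same randomizer.

Consider changing one honest user's data. The earlier rounds are unaffected. Condition on those rounds and on the indices $r$ chosen in the user's batch. The honest inputs to $\mathcal P_{\rm GS}$ then have norm at most $G$ and differ in one entry, so Theorem 3.1 applies. Averaging over the indices preserves its guarantee. Later rounds depend on this user's data only through the transcript.

*Loss.* First consider the idealized protocol of Lemma 4.3. We have $1\le N\le k^J$, since $2J\le2^J\le n\le k^J$. Substituting our parameters into (3), and using $k\le2n^{1/J}$,
$$\Gamma^2=\frac{128J^3G^2}n+\frac{8J^3k^2d\sigma^2(J+\ln N)}{n^2}=O(L^2\rho_J^2).$$
Lemmas 4.3 and 4.6 give the claimed bounds for the idealized protocol.

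It remains to compare it with the real one. A phase of length $T$ has at most $T/k^j$ rounds of level $j$, so it recruits at most $JT$ users in expectation. The total demand for users is thus Poisson with mean at most $JN=n/2$. It exceeds $n$ with probability at most $2^{-n}e^{n/2}\le e^{-n/6}$.

There are at most $n$ rounds. By Theorem 3.1, we can couple the real and idealized protocols round by round so that their outputs differ with probability at most $1/n+e^{-n/6}=O(1/n)$. Both outputs lie in $\Theta$, so the additional expected loss is $O(\Delta_{\max}/n)$. The stated bounds absorb this term. ∎

## C Pan-Private Convex Optimization

### C.1 Model

A streaming algorithm is *$(\varepsilon,\delta)$-pan-private* if, for every time $t$, its memory after the $t$-th sample and its final output are jointly $(\varepsilon,\delta)$-DP. In particular, its output is centrally private.

### C.2 Algorithm

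In this model one sample can serve every level of the tree. This removes the logarithms from the statistical term.

**Theorem C.1.** *Under the assumptions of Theorem 4.1, let*
$$\rho=\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}\,\log^{3/2}n}{\varepsilon n}.$$
*There is a single-pass $(\varepsilon,\delta)$-pan-private algorithm with expected excess loss $O(DL\rho)$, or $O(L^2\rho^2/\lambda)$ if $\ell$ is $\lambda$-strongly convex on $\Theta$. If $\ell(\cdot,x)$ is convex and $L$-Lipschitz on $\mathbb R^d$, the algorithm evaluates at most one subgradient of $\ell$ per sample.*

*Proof.* Run the schedule of Section 4.1 with
$$k=2,\quad J=\lceil\log_2n\rceil,\quad N=n,\quad Q=\sqrt2\,G,\quad \sigma=\frac{10G\sqrt{J\ln(2/\delta)}}\varepsilon,\quad s^2=8J\sigma^2 .$$
Replace the batches of Algorithm 2 by accumulators that are noised on opening and on closing, as in [DNPR10, CJMP22]. When a block $B_t$ begins, open an accumulator with value $\mathcal N(0,\frac{\sigma^2}2I)$. At step $r$, read one sample $x_r$, add $\nabla f(\theta_r,x_r)$ to every open accumulator, and discard the sample and its subgradient. When the block ends, add a further $\mathcal N(0,\frac{\sigma^2}2I)$ and use the result in place of the output of $\mathcal P_{\rm GS}$.

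*Loss.* The proof of Lemma 4.3 applies with $\zeta_r=x_r$ and $g_{r,i}=\nabla f(\theta_r,x_r)$ for every $i<J$. Now $q_i=w_i\nabla f(\theta_r,x_r)$, so $\sum_i\|q_i\|^2/w_i\le2G^2$ and we have a $\sqrt2\,G$-oracle. By (3),
$$\Gamma^2=O\Big(\frac{G^2}n+\frac{J^3G^2d\log(1/\delta)}{\varepsilon^2n^2}\Big)=O(L^2\rho^2).$$
Lemma 4.6 gives both bounds.

*Privacy.* Fix the intrusion time. Reveal the final value of every accumulator, the values of those open at the intrusion, and all coins other than the accumulator noise. These determine the memory at the intrusion and the output.

An accumulator that is open at the intrusion amounts to two releases on disjoint sets of samples: its value at that moment, and its later increment. Order all releases by time. Each is a sum of subgradients at points determined by earlier releases and the revealed coins, plus independent Gaussian noise of variance at least $\sigma^2/2$. Each sample enters at most $J$ releases, one per level, and changes each by at most $2G$. Fact 2.1 with $m=J$ completes the proof. ∎
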